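\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\inte}{Int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}

\title{Removable boundaries for nonsmooth Lyapunov pairs\\
of maximally monotone differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a differential inclusion in a Hilbert space, governed by a maximally
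monotone operator whose domain has interior points. We determine the domains for
which Lyapunov's decrease condition needs to be checked only in the interior.
The answer depends on the set $\Gamma$ of boundary points that belong to the
domain, and on the regularity of the candidate function. We give a necessary and
sufficient condition for each of five classes: lower semicontinuous, continuous,
Lipschitz, convex and smooth functions. In finite dimensions, $\Gamma$ must
respectively consist of non-obtuse vertices, be countable, meet every $C^2$
curve in zero length, contain no arc of finite total curvature, and have empty
interior in the boundary. The Lipschitz and convex conditions can hold even when
a solution slides along $\Gamma$. They rest on a property of all maximally
monotone operators: two points of the domain can be joined by a path of finite
total curvature along which the operator has a selection with an explicit uniform
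bound.

\medskip\noindent
\textbf{Keywords.} Differential inclusion, maximally monotone operator, Lyapunov
pair, proximal subdifferential, removable set, d.c.\ arc, invariant set.

\noindent
\textbf{Mathematics Subject Classification.} 37B25, 47J35, 47H05, 28A75.
\end{abstract}

\section{Introduction}

Unilateral constraints, dry friction and complementarity conditions lead to
evolution problems of the form
\begin{equation}\label{di}
\dot x(t;y)\in f(x(t;y))-Ax(t;y),\qquad x(0;y)=y\in\cl(\dom A),
\end{equation}
where $A$ is a maximally monotone operator on a real Hilbert space $H$ and $f$ is
Lipschitz continuous. Stability and invariance questions for \eqref{di} are
handled by \emph{$a$-Lyapunov pairs}. Given $a\ge0$, these are the pairs of lower
semicontinuous (lsc) functions $V$ and $W\ge0$ such that
\begin{equation}\label{pair}
e^{at}V(x(t;y))+\int_0^tW(x(\tau;y))\,d\tau\le V(y)
\qquad\text{for all }t\ge0,\ y\in\cl(\dom A).
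\end{equation}

The problem of recognizing such pairs without solving \eqref{di} goes back to Pazy
\cite{Pazy}. Kocan \& Soravia \cite{KS} treated it with viscosity solutions, and
C\^arj\u a \& Motreanu \cite{CM} with tangency conditions that involve the
semigroup; see Bothe \cite{Bothe} for recent nonautonomous results. Criteria in
terms of $A$ and $f$ alone are due to Adly, Hantoute \& Th\'era \cite{AHT12} and
to Adly, Hantoute \& Nguyen \cite{AHN,AHN2}. These criteria include conditions at
the boundary of $\dom A$, where the operator is unbounded and hardest to handle.

Our starting point is the paper \cite{AHT13} of Adly, Hantoute \& Th\'era. They
assume that $\Omega:=\inte(\dom A)$ is nonempty and propose to check the inequality
\begin{equation}\label{test}
\min_{\xi\in Ay}\la\zeta,f(y)-\xi\ra+aV(y)+W(y)\le0
\qquad\text{for all }\zeta\in\partial_PV(y)
\end{equation}
only at points $y\in\Omega$. This controls a solution for as long as it stays in
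$\Omega$; see \cite{DST} for an application of such local criteria. The arXiv
version of \cite{AHT13} also asserts, in the theorems of its Sections 3 and 4,
that whole trajectories are controlled. That assertion needs a further
hypothesis. Indeed, let $A$ be the normal cone to the half-plane $\{y_2\ge0\}$,
and let
\[
f\equiv(1,-1),\qquad V(y)=e^{y_1+y_2},\qquad a=0,\qquad W=0 .
\]
Then \eqref{test} holds in $\Omega$. But the solution starting at $(0,1)$ equals
$(t,0)$ for $t\ge1$, and $V$ tends to infinity along it.

In this example the domain is closed. If the domain is open, on the other hand,
no solution can leave $\Omega$. Between these extremes, the set
\[
\Gamma:=\dom A\setminus\Omega
\]
can be any $F_\sigma$ subset of the boundary of $\Omega$. We therefore ask:
\emph{how large can $\Gamma$ be if the interior test is to remain valid?} We call
$\Gamma$ \emph{removable} for a class of functions $V$ if the test is valid in
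that class for every inclusion \eqref{di} with the given domain. (When $a$ or $W$
is nonzero, we include in the test the obviously necessary condition $aV+W\le0$
at equilibria.) For $\dim H\ge2$, Theorem~\ref{main} gives the following answer.
A d.c.\ arc is the graph of a primitive of a function of bounded variation.

\begin{center}
\begin{tabular}{ll}
\hline
Class of functions $V$ & $\Gamma$ is removable if and only if it\\
\hline
lsc, with boundary values taken from $\Omega$ & consists of non-obtuse vertices of $\Omega$\\
continuous & meets every d.c.\ arc in a countable set\\
locally Lipschitz & meets every d.c.\ arc in zero length\\
convex and continuous, or Clarke regular & contains no d.c.\ arc\\
$C^1$ & has empty interior in $\bd\Omega$\\
\hline
\end{tabular}
\end{center}

The appearance of d.c.\ arcs is not explained by the regularity of the solutions,
which can be much rougher. In Example~\ref{koch} a solution travels along $\Gamma$
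at unit speed, and $\Gamma$ is nevertheless removable for Lipschitz functions. The
explanation is Proposition~\ref{join}, which produces paths of finite total
curvature in the domain of an arbitrary maximally monotone operator. Its closest
predecessors are Rockafellar's theorem on the virtual convexity of the domain
\cite{Roc} and the work of Barbu \cite{Barbu} and Br\'ezis \cite{Bre72} on the
equation $u''\in Au$, whose energy estimate we borrow. That equation gives
integral bounds for $A$ along the path. We obtain a bound at every point by
inserting a weight which is itself an unknown.

To our knowledge, the removability question has not been considered before. The
nearest work is that of Della Rossa, Goebel, Tanwani \& Zaccarian \cite{DGTZ}.
They show that, for a class of piecewise smooth functions in $\R^n$, the decrease
condition may be checked on a dense set if the right-hand side is locally bounded
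and inner semicontinuous. They also show that sliding motions defeat such tests
in general. Neither of their hypotheses is available for \eqref{di}. We also
mention the structure theory of Borwein \& Yao \cite{BY}, which recovers $A$ from
its interior values and the normal cone to its domain. It is the normal cone that
the interior test misses in the example above.

Section~2 collects notation and known facts. Section~3 contains the construction
of paths and the main theorem. Section~4 treats the finite-dimensional case,
invariant sets and examples.

\section{Notation and main tools}

Throughout, $H$ is a real Hilbert space with $\dim H\ge2$. We write $B_r(y)$ and
$\overline B_r(y)$ for open and closed balls. For a set $S$, we denote by
$d(\cdot,S)$ its distance function and by $\mathrm I_S$ its indicator function.
If $S$ is closed and convex, $\pi_S$ is the projection and $\mathrm N_S$ the normal
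cone. The proper lsc functions $H\to\R\cup\{+\infty\}$ form the set $\mathcal F(H)$.
For $V\in\mathcal F(H)$ and $y\in\dom V$, the relation $\zeta\in\partial_PV(y)$
means that $V(z)\ge V(y)+\la\zeta,z-y\ra-\sigma\|z-y\|^2$ for some $\sigma\ge0$ and
all $z$ near $y$. For convex $V$ this is the usual subdifferential $\partial V(y)$.

If $V$ is locally Lipschitz and Clarke regular, its one-sided directional
derivative $V'(y;v)$ exists, is sublinear in $v$, and is upper semicontinuous in
$(y,v)$. Continuous convex functions $H\to\R$ are of this kind
\cite[Chapter 2]{CLSW}. We also use Stegall's principle \cite[Section 1.4]{CLSW}:
if an lsc function $\phi$ is bounded below and not identically $+\infty$ on a
closed bounded set $U$, then $\phi-\la e,\cdot\ra$ attains its minimum on $U$ for a
dense set of vectors $e$.

Let $g:[0,\infty)\to\R\cup\{+\infty\}$ be finite at $0$, and let $D^+g$ be its upper
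right Dini derivative. It is classical that $g\le g(0)$ in each of these cases:
\begin{itemize}
\item[(M1)] $g$ is lsc and $D^+g\le0$ wherever $g$ is finite;
\item[(M2)] $g$ is finite and continuous, and $D^+g\le0$ outside a countable set;
\item[(M3)] $g$ is locally Lipschitz and $D^+g\le0$ almost everywhere.
\end{itemize}
(For (M1), note that the largest $t\le T$ with $g(t)\le g(0)+\eps t$ must be $T$.)

\paragraph{Monotone operators.}
The following facts are in \cite[Chapters II and III]{Bre}. The graph of a
maximally monotone operator $A$ is sequentially closed for strong convergence in
the first variable and weak convergence in the second. So the sets
$\{y: Ay\cap\overline B_R(0)\ne\emptyset\}$ are closed, and $\dom A$ is an
$F_\sigma$ set. We put
\[
D:=\dom A,\qquad C:=\cl D,\qquad \Omega:=\inte D,\qquad\Gamma:=D\setminus\Omega .
\]
If $\Omega\ne\emptyset$, then $\Omega$ is convex, $C=\cl\Omega$, and $A$ is locally
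bounded on $\Omega$. If $A$ is bounded by $M$ on $\overline B_r(q)\subset\Omega$,
monotonicity between the points $y$ and $q+r\xi/\|\xi\|$ gives
\begin{equation}\label{ball}
r\|\xi\|\le\la\xi,y-q\ra+M(\|y-q\|+r)\qquad\text{for all }(y,\xi)\in A .
\end{equation}

Let $f:C\to H$ have Lipschitz constant $L$. The weak solutions of \eqref{di} form a
semigroup on $C$, and
\begin{equation}\label{lip}
\|x(t;y)-x(t;z)\|\le e^{Lt}\|y-z\| .
\end{equation}
For $y\in D$, let $F(y):=f(y)-\pi_{Ay}(f(y))$ be the element of least norm of
$f(y)-Ay$. We call $y$ an \emph{equilibrium} if $F(y)=0$. A solution starting at
$y\in D$ stays in $D$, is locally Lipschitz, and has the right derivative
$F(x(t;y))$ at every $t\ge0$. Moreover, $\|F(x(t;y))\|\le e^{Lt}\|F(y)\|$.

\begin{lemma}\label{strong}
If $y_n\to y$ in $D$ and $\limsup_n\|F(y_n)\|\le\|F(y)\|$, then $F(y_n)\to F(y)$.
In particular, $t\mapsto F(x(t;y))$ is right-continuous.
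\end{lemma}

\begin{proof}
A weak cluster point of $(F(y_n))$ lies in $f(y)-Ay$ and has norm at most
$\|F(y)\|$, so it equals $F(y)$. Weak convergence and the bound on the norms give
strong convergence.
\end{proof}

\paragraph{Paths and arcs.}
Let $I$ be a nondegenerate compact interval. For $\gamma:I\to H$, put
\[
\kappa(\gamma):=\sup_{t_0<\dots<t_N}\ \sum_{i=1}^{N-1}
\left\|\frac{\gamma(t_{i+1})-\gamma(t_i)}{t_{i+1}-t_i}
-\frac{\gamma(t_i)-\gamma(t_{i-1})}{t_i-t_{i-1}}\right\| .
\]
This quantity is lsc under pointwise convergence. We call $\gamma$ a
\emph{d.c.\ path} if $\kappa(\gamma)<\infty$. This holds exactly when $\gamma$ is a
primitive of a function of bounded variation, and then $\kappa(\gamma)$ is the
variation of the right derivative $\gamma'$ \cite{VZ}.

A \emph{d.c.\ arc} is a set $\{se+u(s):s\in I\}$, where $e$ is a unit vector and
$u:I\to e^\perp$ is a d.c.\ path. A subset of the arc has \emph{zero length} if its
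parameter set is Lebesgue null. The arc is \emph{flat} if
$\kappa(u)+2\sup\|u'\|\le1/32$. For a d.c.\ path $\gamma$ and $v\in H$, set
\[
[\gamma]_v:=\sup\|\gamma'-v\|+\kappa(\gamma).
\]
We need three elementary facts.
\begin{itemize}
\item[(A1)] There is an absolute constant $c_0>0$ such that, if $v\neq0$ and
$[\gamma]_v\le c_0\|v\|$, then $\gamma$ is a bi-Lipschitz parametrization of a flat
arc. Indeed, take $e=v/\|v\|$ and $s=\la\gamma(t),e\ra$. Then
$u'(s)=\Theta(\gamma'(t)/\|v\|)$, where $\Theta(w):=w/\la w,e\ra-e$ is Lipschitz on
$\overline B_{1/2}(e)$ and vanishes at $e$.
\item[(A2)] If $\gamma(s)=se+u(s)$ parametrizes a d.c.\ arc, then $I$ is a finite
union of intervals on each of which $[\gamma]_v\le c_0\|v\|/2$ for some $v\ne0$.
Indeed, $\|\gamma'\|\ge1$, and it suffices to cut $I$ at the large jumps of
$\gamma'$ and then into pieces of small variation.
\item[(A3)] Let $Z\subset I$ be compact and contain the endpoints. Replacing
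$\gamma$ by its chords on the components of $I\setminus Z$ does not increase
$[\gamma]_v$. This is clear for finite $Z$, and follows in general by a pointwise
limit.
\end{itemize}

\section{Characterization of the domains with a removable boundary}

Unless otherwise stated, we suppose from now on that $\Omega\ne\emptyset$.

\begin{definition}\label{def}
Let $V,W\in\mathcal F(H)$ with $W\ge0$, and let $a\ge0$. The pair $(V,W)$
\emph{passes the interior test} if
\begin{itemize}
\item[(T1)] inequality \eqref{test} holds at every $y\in\Omega\cap\dom V$;
\item[(T2)] $aV(y)+W(y)\le0$ at every equilibrium $y\in\Gamma\cap\dom V$.
\end{itemize}
We say that $\Gamma$ is \emph{removable} for a class $\mathcal V\subset\mathcal F(H)$
if the following holds for every maximally monotone operator with domain $D$,
every Lipschitz $f$ and every $a\ge0$: each pair $(V,W)$ with $V\in\mathcal V$ that
passes the interior test satisfies \eqref{pair}.
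\end{definition}

Condition (T2) is void for Lyapunov functions, that is, when $a=0$ and $W=0$. Since
(T1) does not involve the boundary values of $V$, these have to be tied to the
interior ones. The largest class that we consider is therefore defined by
\begin{equation}\label{reg}
V(y)=\liminf_{\Omega\ni z\to y}V(z)\qquad\text{for all }y\in\bd\Omega .
\end{equation}

For $y\in D\cap\dom V$, put $\dot V(y):=\limsup_{t\downarrow0}\,(V(x(t;y))-V(y))/t$.
Every $a$-Lyapunov pair satisfies
\begin{equation}\label{dini}
\dot V(y)\le-aV(y)-W(y)
\end{equation}
on $D\cap\dom V$, and so passes the interior test by the next lemma. The lemma is
the known local criterion, cf.\ \cite{AHT13,AHN}. We prove the form that we need,
by the usual doubling of variables.

\begin{lemma}\label{local}
Condition \textup{(T1)} holds if and only if \eqref{dini} holds at every
$y\in\Omega\cap\dom V$.
\end{lemma}

\begin{proof}
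For $\zeta\in\partial_PV(y)$ we have $\la\zeta,F(y)\ra\le\dot V(y)$, which gives the
``if'' part. Assume (T1). Fix $y\in\Omega\cap\dom V$ and a real number
$c<aV(y)+W(y)$. Choose a ball $U=\overline B_r(y)\subset\Omega$ on which $V$ is
bounded below and $f-A$ is bounded by some $M$, and such that $aV+W>c$ on
$U\cap\dom V$. Choose $T>0$ such that $x(t):=x(t;y)\in B_{r/4}(y)$ on $[0,T]$. Set
\[
Q_k(t,z):=\tfrac k2e^{-2Lt}\|x(t)-z\|^2,\qquad
m_k(t):=\inf_{z\in U}\{V(z)+Q_k(t,z)\}.
\]
The function $m_k$ is Lipschitz on $[0,T]$. Comparison with $z=y$ shows that, for
$k$ large and every $t\in[0,T]$, minimizing sequences eventually lie in
$B_{3r/4}(y)$.

Fix such a $k$, and a time $t$ at which $x$ and $m_k$ are differentiable. Stegall's
principle gives $e_n\to0$ and a minimizing sequence $(z_n)$ with
\[
\zeta_n:=ke^{-2Lt}(x(t)-z_n)+e_n\in\partial_PV(z_n).
\]
By (T1) there is $\xi_n\in Az_n$ with $\la\zeta_n,f(z_n)-\xi_n\ra\le-c$. By
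monotonicity,
\begin{align*}
\partial_tQ_k(t,z_n)
&=ke^{-2Lt}\bigl(\la x(t)-z_n,\dot x(t)\ra-L\|x(t)-z_n\|^2\bigr)\\
&\le\la\zeta_n-e_n,f(z_n)-\xi_n\ra\le-c+M\|e_n\| .
\end{align*}
Since $Q_k(\cdot,z)$ is differentiable at $t$ uniformly in $z\in U$, it follows
that $m_k'(t)\le-c$. Hence $m_k(t)\le V(y)-ct$ on $[0,T]$. As $k\to\infty$ we have
$m_k(t)\uparrow V(x(t))$, and so $\dot V(y)\le-c$.
\end{proof}

The next result is the main tool. It makes no assumption on the interior of the
domain.

\begin{proposition}\label{join}
Let $A$ be any maximally monotone operator on $H$. Let
$(y_0,\xi_0),(y_1,\xi_1)\in A$ and $R>m:=\|\xi_1-\xi_0\|$. Then there is a d.c.\ path
$\gamma:[0,1]\to\dom A$ from $y_0$ to $y_1$ such that
\[
\kappa(\gamma)\le\frac{m}{R-m}\,\|y_1-y_0\|
\qquad\text{and}\qquad d(\xi_0,A\gamma(t))\le R\quad\text{for all }t\in[0,1].
\]
\end{proposition}

\begin{proof}
Replacing $A$ by $A-\xi_0$, we assume that $\xi_0=0$. Let $A_n$ be the Yosida
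approximation of $A$ with parameter $1/n$. It is monotone and $n$-Lipschitz, and
$A_nz\in A(z-A_nz/n)$. Also $A_ny_0=0$ and $A_n(y_1+\xi_1/n)=\xi_1$.

\smallskip
\textbf{Claim 1:} there is $u_n\in C^2([0,1];H)$ with $u_n(0)=y_0$,
$u_n(1)=y_1+\xi_1/n$ and
\begin{equation}\label{bvp}
u_n''=\mu_n\eta_n,\qquad\text{where}\quad\eta_n:=A_nu_n,\quad
\mu_n:=n\min\{1,(\|\eta_n\|-R)^+\}.
\end{equation}

Fix $n$, and let $\ell$ be the affine path with these boundary values. Let
$X:=H_0^1(0,1;H)$, with norm $\|w'\|_{L^2}$, and let
$\mathcal M:=\{\mu\in C[0,1]:0\le\mu\le n\}$. For $\mu\in\mathcal M$, define
$T_\mu:X\to X$ by
\[
\la T_\mu w,\phi\ra_X=\int_0^1\bigl(\la w',\phi'\ra+\mu\la A_n(\ell+w),\phi\ra\bigr)dt .
\]
This map is Lipschitz and strongly monotone with constant $1$. So it has a unique
zero $w_\mu$, and
\[
\|w_\mu\|_X\le\|T_\mu0\|_X,\qquad
\|w_\mu-w_{\tilde\mu}\|_X\le\|T_\mu w_{\tilde\mu}-T_{\tilde\mu}w_{\tilde\mu}\|_X .
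\]
Thus $\mu\mapsto w_\mu$ is bounded and continuous from $\mathcal M$ to $X$. The path
$u=\ell+w_\mu$ is a $C^2$ solution of $u''=\mu A_nu$. The map
\[
\mu\longmapsto n\min\{1,(\|A_n(\ell+w_\mu)\|-R)^+\}
\]
sends $\mathcal M$ continuously into itself. Its range consists of uniformly
$\frac12$-H\"older real functions, so it is relatively compact. Schauder's theorem
gives a fixed point, which proves the claim.

\smallskip
\textbf{Claim 2:} with $l_n:=\|u_n(1)-u_n(0)\|$, and a constant $c$ independent
of $n$,
\begin{equation}\label{apriori}
\kappa(u_n)\le\frac{m\,l_n}{R-m},\qquad\sup\|u_n'\|\le c,\qquad
\int_0^1\mu_n(1+\|\eta_n\|^2)\,dt\le c .
\end{equation}

The path $\eta_n$ is Lipschitz, and $\la u_n',\eta_n'\ra\ge0$ almost everywhere by
monotonicity. Moreover $\|u_n'\|\le l_n+\kappa(u_n)$. Integration by parts gives
\[
\int_0^1\mu_n\|\eta_n\|^2dt=\int_0^1\la u_n'',\eta_n\ra\,dt
\le\la u_n'(1),\xi_1\ra\le m\,(l_n+\kappa(u_n)).
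\]
Now $\|\eta_n\|\ge R$ wherever $\mu_n>0$. So the left-hand side is at least
$R\int\mu_n\|\eta_n\|=R\,\kappa(u_n)$, and it is also at least $R^2\int\mu_n$. This
yields \eqref{apriori}.

\smallskip
\textbf{Claim 3:} a subsequence of $(u_n)$ converges uniformly.

We may assume that $M_n:=\int\mu_n$ converges to some $M$. If $M=0$, then
$\kappa(u_n)\le(cM_n)^{1/2}\to0$, and $u_n$ converges to an affine path. Suppose
that $M>0$. Let $\tau_n:(0,1)\to[0,1]$ be the quantile function of the probability
measure $M_n^{-1}\mu_n\,dt$, so that $\int\phi\,\mu_n\,dt=M_n\int\phi\circ\tau_n$ for
continuous $\phi$. The functions $\tau_n$ are nondecreasing. By Helly's theorem we
may assume that they converge in $L^2(0,1)$. Put $U_n:=u_n\circ\tau_n$ and
$E_n:=\eta_n\circ\tau_n$. By \eqref{apriori}, $(E_n)$ is bounded in $L^2(0,1;H)$.
Integrating by parts, we get as $n,k\to\infty$
\begin{align*}
\int_0^1\|u_n'-u_k'\|^2
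&=-M_n\int_0^1\la(u_n-u_k)\circ\tau_n,E_n\ra
+M_k\int_0^1\la(u_n-u_k)\circ\tau_k,E_k\ra+o(1)\\
&=-M\int_0^1\la U_n-U_k,E_n-E_k\ra+o(1).
\end{align*}
The second equality holds because the paths are $c$-Lipschitz and
$\|\tau_n-\tau_k\|_{L^2}\to0$. Since $E_n\in A(U_n-E_n/n)$ pointwise, we have
\[
\la U_n-U_k,E_n-E_k\ra\ge\la E_n/n-E_k/k,E_n-E_k\ra,
\]
and the integral of the right-hand side tends to $0$. Hence $(u_n')$ is a Cauchy
sequence in $L^2$, and the claim follows.

\smallskip
The limit $\gamma$ joins $y_0$ to $y_1$, and \eqref{apriori} gives the bound on
$\kappa(\gamma)$. By \eqref{bvp} and \eqref{apriori},
$\int\min\{1,(\|\eta_n\|-R)^+\}\le c/n$. So, along a further subsequence,
$\limsup_n\|\eta_n(t)\|\le R$ for almost every $t$. For such $t$ we have
$u_n(t)-\eta_n(t)/n\to\gamma(t)$, and a weak cluster point of $(\eta_n(t))$ lies in
$A\gamma(t)\cap\overline B_R(0)$. The set of $t$ for which this intersection is
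nonempty is closed, so it is all of $[0,1]$.
\end{proof}

It follows that a short piece of a solution can be replaced by a d.c.\ arc with the
same endpoints which solves \eqref{di} up to a uniformly small error. Here too
$\Omega$ may be empty.

\begin{corollary}\label{shadow}
Let $p\in D$ and $v:=F(p)\ne0$. For small $h>0$ there are bi-Lipschitz
parametrizations $\gamma_h:[0,h]\to D$ of d.c.\ arcs, with $\gamma_h(0)=p$ and
$\gamma_h(h)=x(h;p)$, such that
\[
\sup\|\gamma_h'-v\|+\sup\|F\circ\gamma_h-v\|\to0\qquad\text{as }h\downarrow0 .
\]
\end{corollary}

\begin{proof}
Put $x_h:=x(h;p)$ and $\xi_h:=f(x_h)-F(x_h)\in Ax_h$. By Lemma~\ref{strong},
$m_h:=\|\xi_h-\xi_0\|\to0$. Apply Proposition~\ref{join} with
$R_h:=m_h+\sqrt{m_h}+h$, and rescale the path to $[0,h]$. Then
\[
\sup\Bigl\|\gamma_h'-\frac{x_h-p}h\Bigr\|\le\kappa(\gamma_h)
\le\sqrt{m_h}\,\frac{\|x_h-p\|}h .
\]
So $[\gamma_h]_v\to0$, and (A1) applies. Finally,
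$\|F(\gamma_h(t))\|\le\|v\|+R_h+L\|\gamma_h(t)-p\|$, and Lemma~\ref{strong} shows
that $F\circ\gamma_h\to v$ uniformly.
\end{proof}

For continuous functions we need a different way of producing arcs. It is a
Cantor scheme of the kind used in restriction theorems such as \cite{Lac}. The
\emph{direction} from $y$ to $z\ne y$ is $(z-y)/\|z-y\|$.

\begin{lemma}\label{cantor}
Let $K\subset H$ be compact and uncountable, and suppose that the set $S$ of
directions between points of $K$ is totally bounded. Then some d.c.\ arc contains
uncountably many points of $K$.
\end{lemma}

\begin{proof}
We may assume that $K$ is perfect. Let $U$ be a nonempty relatively open subset of
$K$, and let $O$ be open in $H$. Call $(U,O)$ \emph{good} if every nonempty
relatively open subset of $U$ contains two points whose direction lies in $O$. The
pair $(K,H)$ is good.

Given a good pair $(U,O)$ and $\delta>0$, there is a good pair $(U',O')$ of sets of
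diameter at most $\delta$, with $\cl U'\subset U$ and $O'\subset O$. To see this,
cover $S\cap O$ by open sets $O_1,\dots,O_N\subset O$ of diameter at most $\delta$.
If no $O_i$ formed a good pair with a subset of $U$, then $N$ successive shrinkings
of $U$ would give an open set with no direction in $O$, a contradiction. Finally,
shrinking the first set of a good pair keeps it good.

By induction we obtain good pairs $(U_\sigma,O_\sigma)$, indexed by finite binary
words, with these properties:
\begin{itemize}
\item both sets have diameter at most $4^{-|\sigma|-1}$;
\item $\cl U_{\sigma i}\subset U_\sigma$ and $O_{\sigma i}\subset O_\sigma$ for $i=0,1$;
\item $U_{\sigma0}$ and $U_{\sigma1}$ are disjoint, and all directions from the
first to the second lie in $O_\sigma$.
\end{itemize}
At each step we choose two points of $U_\sigma$ with direction in $O_\sigma$, and
refine small neighborhoods of them as above.

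Let $K'\subset K$ be the resulting Cantor set, and take $e\in S\cap O_\emptyset$.
The function $s=\la\cdot,e\ra$ is strictly increasing on $K'$ for the lexicographic
order. Let $\gamma_N$ be the polygon, parametrized by $s$, through the first and
last points of the sets $K'\cap U_\sigma$ with $|\sigma|=N$. In passing to
$\gamma_{N+1}$, the side belonging to each such $\sigma$ is replaced by three sides,
and all four directions lie in $O_\sigma$. Hence
$[\gamma_{N+1}-\gamma_N]_0\le c\,2^N4^{-N}$ with an absolute constant $c$. So the
polygons converge to a d.c.\ arc, and this arc contains $K'$.
\end{proof}

The next two lemmas provide the operators for the necessity part. The first uses
Asplund's observation that $\|\cdot-q\|^2-d^2(\cdot,S)$ is a supremum of affine
functions for every nonempty set $S$. It also uses the square root device from
Rockafellar's example of a subdifferential with nonconvex domain
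\cite[Section 23]{RocBook}.

\begin{lemma}\label{domain}
Let $\Omega\ne H$ be any nonempty open convex set, and let $D$ be an $F_\sigma$ set
with $\Omega\subset D\subset C:=\cl\Omega$. Let $\Sigma\subset D$ be nonempty and
closed in $H$, and let $q\in H$. Then there is a convex $\beta\in\mathcal F(H)$ with
$\dom\beta=C$, $\dom\partial\beta=D$ and
\[
\beta(p)=\tfrac12\|p-q\|^2,\qquad p-q\in\partial\beta(p)\qquad\text{for all }p\in\Sigma .
\]
\end{lemma}

\begin{proof}
Write $D=\bigcup_{k\ge1}D_k$ with $D_k$ nonempty and closed. The function
$\delta:=d(\cdot,H\setminus\Omega)$ is concave on $C$. Put
\[
\omega:=\min\Bigl\{\tfrac12d^2(\cdot,\Sigma),\ \sqrt\delta,\
\inf_{k\ge1}\bigl(\tfrac12d^2(\cdot,D_k)+k\delta\bigr)\Bigr\},\qquad
\beta:=\tfrac12\|\cdot-q\|^2-\omega+\mathrm I_C .
\]
Then $\beta$ is a supremum of lsc convex functions and is finite on $C$. So it is
subdifferentiable on $\Omega$. Note that $\omega=0$ on $\Sigma\cup\bd\Omega$.

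If $p\in\Sigma$, the bound $\omega\le\frac12\|\cdot-p\|^2$ gives
$p-q\in\partial\beta(p)$. If $p\in D_k\cap\bd\Omega$, the bound
$\omega\le\frac12\|\cdot-p\|^2+k\|\cdot-p\|$ gives
$\beta\ge\beta(p)-(\|p-q\|+k)\|\cdot-p\|$, and so $\partial\beta(p)\ne\emptyset$.

Finally, let $p\in C\setminus D$, $z\in\Omega$ and $y_t:=p+t(z-p)$. Then
$\delta(y_t)\ge t\delta(z)$, and $p$ is at a positive distance from
$\Sigma\cup D_1\cup\dots\cup D_N$ for each $N$. Hence $\omega(y_t)/t\to\infty$ as
$t\downarrow0$, and $\partial\beta(p)=\emptyset$.
\end{proof}

The second lemma makes a flat arc into an orbit that absorbs all solutions in
finite time. The convex function with a crease along a d.c.\ graph is taken from
Zaj\'\i\v cek's description of singular sets \cite{Zaj}.

\begin{lemma}\label{valley}
Let $\Omega\neq H$, and let $\Sigma=\{se+u(s):s\in I\}\subset D$ be a flat arc with
first point $p_0$ and last point $p_1$. There is a convex $\varphi\in\mathcal F(H)$
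with $\dom\partial\varphi=D$ and
\begin{equation}\label{sharp}
\varphi(y)-\varphi(p)\ge d(y,\Sigma)-\tfrac14\la y-p,e\ra-\tfrac1{16}\|y-p\|
\qquad(y\in H,\ p\in\Sigma).
\end{equation}
For $A=\partial\varphi$ and $f=0$, the following hold:
\begin{itemize}
\item[\textup{(a)}] $\|\xi\|\ge1/2$ whenever $\xi\in Ay$ and $y\notin\Sigma$;
\item[\textup{(b)}] $\Sigma$ is invariant, and the solution starting at $p_0$ reaches $p_1$;
\item[\textup{(c)}] there is a Lipschitz retraction $P:C\to\Sigma$ such that, for
each $y\in C\setminus\Sigma$, we have $P(x(t;y))=P(y)$ for small $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend $u$ to $\R$ by constants, so that $u'$ has total variation at most $1/32$.
Let $\chi$ be a primitive of the function that assigns to $s$ the variation of $u'$
on $(-\infty,s]$. Then $\chi$ is $\frac1{32}$-Lipschitz, and $\chi-\la w,u\ra$ is
convex whenever $\|w\|\le1$. Taking the supremum over $w$, we see that
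\[
\psi(se+z):=\|z-u(s)\|+\chi(s)+d(s,I)\qquad(s\in\R,\ z\perp e)
\]
is convex and Lipschitz. Moreover $\psi(y)-\chi(\la y,e\ra)\ge d(y,\Sigma)$, with
equality on $\Sigma$. Take $\beta$ from Lemma~\ref{domain} with $q=0$, and take
$\eps>0$ with $\eps\|p\|\le1/32$ on $\Sigma$. Then
$\varphi:=\psi-\frac14\la\cdot,e\ra+\eps\beta$ satisfies \eqref{sharp}, and
$\dom\partial\varphi=D$ by the sum rule.

Let $\xi\in Ay$, and let $p$ be a point of $\Sigma$ nearest to $y$. By \eqref{sharp},
\[
\la\xi,y-p\ra\ge\varphi(y)-\varphi(p)\ge\tfrac12\|y-p\| .
\]
This gives (a). It also shows that the distance from a solution to $\Sigma$
decreases at rate at least $1/2$ while it is positive. Hence
\begin{equation}\label{absorb}
d(x(t;y),\Sigma)\le(d(y,\Sigma)-t/2)^+
\end{equation}
for $y\in D$, and by \eqref{lip} for $y\in C$. In particular $\Sigma$ is invariant.
For $y\in\Sigma$ we have $\|p_1-y\|\le2\la p_1-y,e\ra$, so \eqref{sharp} gives
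$\la\xi,y-p_1\ra\ge\frac1{16}\|y-p_1\|$ for $\xi\in Ay$. Thus every solution in
$\Sigma$ reaches $p_1$ in finite time, which proves (b).

Let $T(y)$ be the first time at which $x(\cdot;y)$ meets $\Sigma$, and put
$P(y):=x(T(y);y)$. By \eqref{lip} with $L=0$ and \eqref{absorb}, we have
$T(z)\le T(y)+2\|y-z\|$. By \eqref{sharp}, each $p\in\Sigma$ minimizes
$\varphi+\frac12\|\cdot-p\|$, so $\|F\|\le1/2$ on $\Sigma$. If $T(y)\le T(z)$, it
follows that
\[
\|P(y)-P(z)\|\le\tfrac12(T(z)-T(y))+\|x(T(z);y)-x(T(z);z)\|\le2\|y-z\| .
\]
The rest of (c) is the semigroup property.
\end{proof}

Call $p\in\bd\Omega$ a \emph{non-obtuse vertex} if $\la y-p,z-p\ra\ge0$ for all
$y,z\in\Omega$, or equivalently for all $y,z\in C$. We can now state the main
result.

\begin{theorem}\label{main}
Let $D$ be the domain of a maximally monotone operator on $H$, with
$\Omega=\inte D\ne\emptyset$, and let $\Gamma=D\setminus\Omega$. Then $\Gamma$ is
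removable
\begin{itemize}
\item[\textup{(i)}] for the functions in $\mathcal F(H)$ satisfying \eqref{reg} if and
only if every point of $\Gamma$ is a non-obtuse vertex;
\item[\textup{(ii)}] for the continuous functions $H\to\R$ if and only if $\Gamma$
meets every d.c.\ arc in a countable set;
\item[\textup{(iii)}] for the locally Lipschitz functions if and only if $\Gamma$
meets every d.c.\ arc in a set of zero length;
\item[\textup{(iv)}] for the continuous convex functions $H\to\R$ if and only if
$\Gamma$ contains no d.c.\ arc, and the same holds for the locally Lipschitz Clarke
regular functions;
\item[\textup{(v)}] for the $C^1$ functions if and only if $\Gamma$ has empty interior
relative to $\bd\Omega$.
\end{itemize}
When one of these conditions fails, there is a counterexample in the corresponding
class with $f=0$, $a=0$, $W=0$ and $A$ the subdifferential of a convex function.
\end{theorem}

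\begin{proof}[Proof of sufficiency]
Let $(V,W)$ pass the interior test. The Lipschitz functions
$W_k:=\inf_z\{W(z)+k\|\cdot-z\|\}$ are nonnegative and increase to $W$, and each
pair $(V,W_k)$ passes the test. By monotone convergence we may therefore assume
that $W$ is Lipschitz. All five classes satisfy \eqref{reg}. So, by \eqref{lip} and
the lower semicontinuity of $V$, it suffices to prove \eqref{pair} for
$y\in\Omega\cap\dom V$. Fix such a $y$, and put $x(t):=x(t;y)$ and
\[
g(t):=e^{at}V(x(t))+\int_0^tW(x(\tau))\,d\tau,\qquad
Z:=\{t>0:x(t)\in\Gamma,\ F(x(t))\ne0\}.
\]
If $g(t)$ is finite and \eqref{dini} holds at $x(t)$, then
$D^+g(t)\le(1-e^{at})W(x(t))\le0$. By Lemma~\ref{local} and (T2), this applies to
every $t\notin Z$ at which $g$ is finite. It remains to deal with $Z$.

\smallskip
(i) Let $t>0$ and $p:=x(t)\in\Gamma$. Let $M$ be a Lipschitz constant of $x$ on
$[0,t]$, and fix $\alpha\in(0,1)$. For small $h>0$, inequality \eqref{lip} and the
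assumption on $p$ give
\begin{align*}
e^{-2L\alpha h}\|x(t+h)-p\|^2&\le\|x(t+(1-\alpha)h)-x(t-\alpha h)\|^2\\
&\le\|x(t+(1-\alpha)h)-p\|^2+\alpha^2M^2h^2 .
\end{align*}
Dividing by $h^2$ and letting $h\downarrow0$, we get
$(2-\alpha)\|F(p)\|^2\le\alpha M^2$. Since $\alpha$ is arbitrary, $F(p)=0$. So $Z$ is
empty, and (M1) applies.

\smallskip
(ii) By (M2) it suffices to show that the Borel set $Z$ is countable. Suppose that
it is not. The function $v(t):=F(x(t))$ is right-continuous, so it has only
countably many discontinuities. Choose a condensation point $t_*\in Z$ of $Z$ at
which $v$ is continuous. Choose an interval $J$ around $t_*$ on which
$\|v-v(t_*)\|\le\|v(t_*)\|/2$. The continuity points of $v$ in $Z\cap J$ form an
uncountable Borel set, which contains an uncountable compact set $Z'$. The quotient
$(x(t)-x(s))/(t-s)$, extended by $v$ on the diagonal, is continuous and nowhere zero
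on $Z'\times Z'$. So $K:=x(Z')\subset\Gamma$ satisfies the hypotheses of
Lemma~\ref{cantor}. This contradicts the assumption on $\Gamma$.

\smallskip
(iii) Let $t\in Z$ and $p:=x(t)$, and take the paths $\gamma_h$ of
Corollary~\ref{shadow}. Let $l$ be a Lipschitz constant of $V$ near $p$. By
assumption, $z:=\gamma_h(\tau)$ lies in $\Omega$ for almost every $\tau\in[0,h]$.
Hence Lemma~\ref{local} gives, for almost every $\tau$,
\[
(V\circ\gamma_h)'(\tau)\le\dot V(z)+l\,\|\gamma_h'(\tau)-F(z)\|\le-aV(p)-W(p)+o(1),
\]
where $o(1)\to0$ uniformly in $\tau$ as $h\downarrow0$. We integrate over $[0,h]$
and use $\gamma_h(h)=x(h;p)$. This proves \eqref{dini} at $p$, and (M3) applies.

\smallskip
(iv) Let $V$ be locally Lipschitz and Clarke regular. By (M3) it suffices to
consider a time $t\in Z$ at which both $x$ and $V\circ x$ are differentiable. With
$p:=x(t)$, computing the derivative from the left gives $\dot V(p)=-V'(p;-F(p))$.
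None of the arcs in Corollary~\ref{shadow} is contained in $\Gamma$. So there are
$z_n\in\Omega$ with $z_n\to p$ and $F(z_n)\to F(p)$. Upper semicontinuity,
sublinearity and Lemma~\ref{local} give
\[
\dot V(p)\le\liminf_n\bigl(-V'(z_n;-F(z_n))\bigr)\le\liminf_nV'(z_n;F(z_n))
\le-aV(p)-W(p).
\]

\smallskip
(v) For $z\in\Omega$, put $\xi_z:=f(z)-F(z)\in Az$. By Lemma~\ref{local},
\begin{equation}\label{c1}
\la\xi_z,\nabla V(z)\ra\ge c(z):=\la f(z),\nabla V(z)\ra+aV(z)+W(z),
\end{equation}
and $c$ is continuous on $C$. For $p\in\bd\Omega$, let
$\mathcal K(p):=\bigcup_{t>0}t^{-1}(\Omega-p)$ be the open convex cone of inward
directions.

\textbf{Claim 1:} $\nabla V(p)\notin\mathcal K(p)$ for every $p\in\bd\Omega$.

Suppose that $p+t\nabla V(p)\in\Omega$ for some $t>0$. For $z\in\Omega$ near $p$ we
can apply \eqref{ball} to $(z,\xi_z)$ with center $z+t\nabla V(z)$, and with $r$ and
$M$ independent of $z$. Together with \eqref{c1}, this gives
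\[
r\|\xi_z\|\le-t\,c(z)+M(t\|\nabla V(z)\|+r).
\]
So $\xi_z$ is bounded near $p$. Since the graph of $A$ is closed, all points of $C$
near $p$ belong to $D$. This contradicts the assumption on $\Gamma$.

\textbf{Claim 2:} if $p\in\bd\Omega$, $q\in\Omega$ and $\eps>0$, then
$w:=-\nabla V(p)+\eps(q-p)\in\mathcal K(p)$.

Since $\eps$ is arbitrary and $\cl\mathcal K(p)+\mathcal K(p)\subset\mathcal K(p)$, it
suffices to prove that $w\in\cl\mathcal K(p)$. Suppose not. Then
$w+\alpha(q-p)\notin\cl\mathcal K(p)$ for some $\alpha>0$. For small $t>0$, the point
$z_t:=p+t\alpha(q-p)$ lies in $\Omega$, while $z_t+tw\notin C$. The segment between
them contains a point $p_t\in\bd\Omega$, and $-w\in\mathcal K(p_t)$. Now
\[
\nabla V(p_t)=-w+\eps(q_t-p_t),\qquad\text{where }\
q_t:=q+p_t-p+\eps^{-1}(\nabla V(p_t)-\nabla V(p)).
\]
As $t\downarrow0$ we have $q_t\to q\in\Omega$. So $\nabla V(p_t)\in\mathcal K(p_t)$ for
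small $t$, contrary to Claim~1.

Now let $p\in\Gamma$ and $\xi\in Ap$, and take $w$ as in Claim~2. There is $t_0>0$
such that $y_t:=p+tw\in\Omega$ for $0<t\le t_0$. By monotonicity,
$\la\xi_{y_t},w\ra\ge\la\xi,w\ra$. So \eqref{ball}, with center $y_{t_0}$, shows that
$\xi_{y_t}$ is bounded. Let $\bar\xi$ be a weak cluster point as $t\downarrow0$. By
\eqref{c1} and monotonicity,
\[
\la\bar\xi,\nabla V(p)\ra\ge c(p),\qquad\la\bar\xi-\xi,w\ra\ge0,\qquad
\la\bar\xi,q-p\ra\le\la\xi_q,q-p\ra .
\]
These inequalities give $\la\xi,\nabla V(p)\ra\ge c(p)-\eps\la\xi_q-\xi,q-p\ra$. Let
$\eps\downarrow0$ and take $\xi=f(p)-F(p)$. This proves \eqref{dini} at $p$, and (M3)
applies.
\end{proof}

\begin{proof}[Proof of necessity]
Take $f=0$, $a=0$ and $W=0$, so that (T2) is void. In each case we construct a
subdifferential $A$ with domain $D$, and a function $V$ that satisfies (T1) but
increases along some solution. By Lemma~\ref{local}, (T1) amounts to $\dot V\le0$ on
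$\Omega\cap\dom V$.

\smallskip
(i) Suppose that some point of $\Gamma$, which we take as the origin, is not a
non-obtuse vertex. Then there are $-v,w\in\Omega$ with $\la v,w\ra>0$. After
shortening $w$, we have $\|w\|^2\le\la v,w\ra\le\|v\|^2$. Take $\beta$ from
Lemma~\ref{domain} with $\Sigma=[-v,0]\cup[0,w]$ and $q=0$, and let
\[
A:=\partial\bigl(\beta+\max\{-\la v,\cdot\ra,-\la w,\cdot\ra\}\bigr).
\]
Then $y-v\in Ay$ on $[-v,0]$, and $y-w\in Ay$ on $[0,w]$. So the solution starting
at $-v$ equals $(1-2e^{-t})v$ for $t\le\ln2$, and $(1-2e^{-t})w$ afterwards. The
function $V:=\mathrm I_{[-v,0]}$ satisfies \eqref{reg}, and $\dot V=0$ on
$\Omega\cap\dom V=[-v,0)$. But $V$ becomes infinite along this solution.

\smallskip
(ii) and (iii) Suppose that a d.c.\ arc, parametrized by $\gamma$, meets $\Gamma$ in an
uncountable set (respectively, in positive length). The set $\gamma^{-1}(\Gamma)$ is
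$\sigma$-compact. By (A2) it contains a compact set $Z$ that is uncountable
(respectively, of positive measure) and such that $[\gamma]_v\le c_0\|v\|/2$ on
$J:=[\min Z,\max Z]$, for some $v\ne0$. Let $G_1,G_2,\dots$ be the components of
$J\setminus Z$, if there are any. Let $\gamma_1:J\to C$ be obtained from $\gamma$ by
passing to chords on them. Fix $q\in\Omega$, and put
\[
b(t):=\sum_j2^{-j}d(t,\R\setminus G_j),\qquad
\gamma_2:=\gamma_1+\eps\,b\,(q-\gamma_1).
\]
The product $b\,(q-\gamma_1)$ is a d.c.\ path. By (A3) and (A1), for small $\eps>0$
the path $\gamma_2$ is a bi-Lipschitz parametrization of a flat arc $\Sigma$.
Moreover $\gamma_2(Z)\subset\Gamma$ and $\gamma_2(J\setminus Z)\subset\Omega$, so
$\Sigma\subset D$.

Let $\lambda$ be an atomless probability measure on $Z$ (respectively, normalized
Lebesgue measure on $Z$). Define $h:\Sigma\to[0,1]$ by
$h(\gamma_2(t)):=\lambda((-\infty,t])$. This function is continuous (respectively,
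Lipschitz), and it is locally constant on $\Sigma\cap\Omega$. Take $A$ and $P$ from
Lemma~\ref{valley}, and put
\[
V:=h\circ P\circ\pi_C .
\]
Then $V$ is continuous (respectively, Lipschitz). We have $\dot V=0$ on
$\Omega\setminus\Sigma$ by (c), and on $\Omega\cap\Sigma$ because $\Sigma$ is
invariant. By (b), however, some solution goes from $p_0$, where $V=0$, to $p_1$,
where $V=1$.

\smallskip
(iv) If $\Gamma$ contains a d.c.\ arc, then it contains a flat arc $\Sigma$, by (A2)
and (A1). Take $A=\partial\varphi$ from Lemma~\ref{valley}, and put
\[
\tilde\varphi:=\varphi+\tfrac12\la\cdot,e\ra,\qquad
V(y):=\inf_{z\in H}\{\tilde\varphi(z)+\|y-z\|\}.
\]
By \eqref{sharp}, we have
$\tilde\varphi(z)-\tilde\varphi(p)\ge\frac14\la z-p,e\ra-\frac1{16}\|z-p\|$ for
$p\in\Sigma$. So the infimum is attained, $V$ is convex and $1$-Lipschitz, and
$V=\tilde\varphi$ on $\Sigma$. The same inequality gives $V(p_1)>V(p_0)$. By (b), $V$
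is not a Lyapunov function.

To check (T1), let $y\in\Omega$ and $\zeta\in\partial V(y)$, and let $z$ attain the
infimum. Then $\zeta-e/2\in Az$, and $\zeta$ is a subgradient of the norm at $y-z$. We
need some $\xi\in Ay$ with $\la\zeta,\xi\ra\ge0$. If $z=y$, take $\xi:=\zeta-e/2$.
Since $y\notin\Sigma$, property (a) gives $\la\zeta,\xi\ra\ge\|\xi\|^2-\|\xi\|/2\ge0$.
If $z\ne y$, then $\zeta=(y-z)/\|y-z\|$, and monotonicity gives
$\la\zeta,\xi\ra\ge\la\zeta,\zeta-e/2\ra\ge1/2$ for every $\xi\in Ay$.

\smallskip
(v) Suppose that $\Gamma$ contains a nonempty relatively open subset $U$ of
$\bd\Omega$. Cut $C$ by a two-dimensional plane that meets both $U$ and $\Omega$. The
boundary of the section has a tangent line at all but countably many points. So $U$
contains a point that is not a non-obtuse vertex, and we take it as the origin. There
is then a vector $q$ with $-q\in\Omega$ and $q\notin\mathrm N_C(0)$. Write
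$q=\nu+w$, where $\nu$ is the projection of $q$ onto $\mathrm N_C(0)$. Then
$\nu\perp w$ and $w\ne0$. Also $\nu\ne0$, because nonzero normals at $0$ exist and
have a positive inner product with $q$.

Choose $\rho>0$ with $\Sigma:=C\cap\overline B_\rho(0)\subset D$, and let
$A:=\partial\beta$ with $\beta$ from Lemma~\ref{domain}. On $B_\rho(0)$ we have
$Ay=y-q+\mathrm N_C(y)$. Hence $F(y)=q-y$ on $\Omega\cap B_\rho(0)$, while $F(0)=w$.
Put
\[
G(y):=\|y\|^2-2\la\nu-\eps w,y\ra .
\]
On $C$ we have $G(y)\ge\|y\|^2-2\eps\|w\|\|y\|$. So the set
$C_\eps:=\{y\in C:G(y)\le\eps\}$ shrinks to the origin as $\eps\downarrow0$, and
$\la\nabla G(y),q-y\ra\to-2\|\nu\|^2$ uniformly on it. Fix $\eps>0$ so small that
$C_\eps\subset B_\rho(0)$ and that this inner product is negative on $C_\eps$. Let
$\vartheta\in C^\infty(\R)$ be nondecreasing and constant on $[\eps,\infty)$, with
$\vartheta'(0)>0$. Then $V:=\vartheta\circ G$ is smooth and $\dot V\le0$ on $\Omega$.
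But $\dot V(0)=2\eps\vartheta'(0)\|w\|^2>0$.
\end{proof}

\begin{remark}
The sufficiency proofs of (ii)--(iv) do not use the fact that $\Gamma$ lies in the
boundary. Let $A$ be any maximally monotone operator, possibly with $\Omega=\emptyset$.
Let $E\subset\dom A$ be a Borel set satisfying the condition in (ii), (iii) or (iv),
and let $V$ belong to the corresponding class. The same proofs show that $(V,W)$ is an
$a$-Lyapunov pair as soon as \eqref{dini} holds on $\dom A\setminus E$ and at the
equilibria.
\end{remark}

\begin{remark}
Condition (T2) cannot be dropped for general pairs. Let $D=(0,\infty)^2\cup\{0\}$,
take $\beta$ from Lemma~\ref{domain} with $\Sigma=\{0\}$ and $q=0$, and let
$A=\partial(\beta+\|\cdot\|)$ and $f=0$. Then $V=\|\cdot\|$ and $W=1$ satisfy (T1)
with $a=0$, but \eqref{pair} fails at the equilibrium $0$. In case (v), on the other
hand, the proof shows that (T2) follows from (T1).
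\end{remark}

\section{Removable boundaries in finite dimensions}

In $\R^n$ the first three conditions take a simpler form. We write $\mathcal H^1$ for
one-dimensional Hausdorff measure.

\begin{theorem}\label{finite}
Let $H=\R^n$ with $n\ge2$, and let $\Omega\ne\emptyset$.
\begin{itemize}
\item[\textup{(i)}] If $\Gamma$ is removable for the lsc functions satisfying
\eqref{reg}, then it has at most $2^n$ points. This bound is attained.
\item[\textup{(ii)}] $\Gamma$ is removable for continuous functions if and only if it
is countable.
\item[\textup{(iii)}] $\Gamma$ is removable for locally Lipschitz functions if and
only if $\mathcal H^1(\Gamma\cap M)=0$ for every one-dimensional $C^2$ submanifold $M$
of $\R^n$.
\end{itemize}
\end{theorem}

\begin{proof}
We use Theorem~\ref{main}. In (i), no three points of $\Gamma$ form an obtuse angle.
By the theorem of Danzer \& Gr\"unbaum \cite{DG}, such a subset of $\R^n$ has at most
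$2^n$ points. An open cube together with its vertices attains the bound, and it is a
domain by Lemma~\ref{domain}.

For (ii), an uncountable $\Gamma$ is $\sigma$-compact, so it contains an uncountable
compact set. Lemma~\ref{cantor} applies to this set, because the unit sphere is
compact.

For (iii), each $M$ is a countable union of d.c.\ arcs. Conversely, the coordinates of
a d.c.\ path are differences of convex functions. A convex function on an interval
agrees with a $C^2$ function outside a set of arbitrarily small measure (see
\cite{Alb}). So a d.c.\ arc is covered, up to zero length, by countably many $C^2$
graphs.
\end{proof}

A closed set $S\subset C$ is \emph{invariant} exactly when $\mathrm I_S$ is a Lyapunov
function. For $V=\mathrm I_S$, condition \eqref{reg} means that $S=\cl(S\cap\Omega)$.
The counterexample in Theorem~\ref{main}(i) is an indicator function, so we obtain the
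following statement, which holds in infinite dimensions as well.

\begin{corollary}
The following assertions are equivalent:
\begin{itemize}
\item[\textup{(i)}] for every inclusion \eqref{di} with $\dom A=D$, a nonempty set
$S=\cl(S\cap\Omega)$ is invariant as soon as
\[
\min_{\xi\in Ay}\la\zeta,f(y)-\xi\ra\le0\qquad
\text{for all }y\in S\cap\Omega,\ \zeta\in\partial_P\mathrm I_S(y);
\]
\item[\textup{(ii)}] every point of $\Gamma$ is a non-obtuse vertex.
\end{itemize}
\end{corollary}

The five conditions of Theorem~\ref{main} are all different. Let $\Omega$ be an open
half-space of $\R^3$. In its boundary, take for $\Gamma$ successively a point, a Cantor
set of zero length in a line, a Cantor set of positive length in a line, and a
segment. Each of these sets occurs, by Lemma~\ref{domain}. The $k$th one violates the
$k$th condition and satisfies the next.

We close with the example announced in the introduction. It shows that
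Theorem~\ref{main}(iii) cannot be proved by showing that moving solutions spend no time
in $\Gamma$. For the realization of $C^{1,\alpha}$ curves as gradient orbits, compare
Durand-Cartagena \& Lemenant \cite{DL}.

\begin{example}\label{koch}
Let $w:[0,1]\to\R^2$ be the standard parametrization of the von Koch curve. Then
$\|w(s)-w(t)\|$ is comparable to $|s-t|^\alpha$, where
$\alpha=\ln3/\ln4\in(\frac12,1)$. In $\R^4$, let
\[
\Omega:=\{y_4>0\},\qquad
\Gamma:=\Bigl\{\Bigl(s,\int_0^sw(r)\,dr,0\Bigr):s\in[0,1]\Bigr\}.
\]
Suppose that a $C^2$ curve meets $\Gamma$ in positive length. At a density point of
the intersection the curve is tangent to $\Gamma$, so near that point it is a $C^2$
graph over the first axis. The derivative of this graph equals $(w,0)$ at all
non-isolated points of the intersection. Thus $w$ is Lipschitz on a set of positive
measure, which is impossible since $\alpha<1$. By Theorem~\ref{finite}, $\Gamma$ is
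removable for locally Lipschitz functions.

Now let $\gamma:[0,l]\to\Gamma$ be the parametrization by arc length. It is
bi-Lipschitz, and $\gamma'$ is $\frac12$-H\"older. So there is $k>0$ such that, for all
$s$ and $t$,
\[
t-s-\la\gamma'(s),\gamma(t)-\gamma(s)\ra
=\tfrac12\int_s^t\|\gamma'(r)-\gamma'(s)\|^2dr\le k\|\gamma(t)-\gamma(s)\|^2 .
\]
The function
\[
\psi(y):=\max_{s\in[0,l]}\bigl\{k\|y\|^2-k\|y-\gamma(s)\|^2-s-\la\gamma'(s),y-\gamma(s)\ra\bigr\}
\]
is a maximum of affine functions. At $y=\gamma(t)$ the maximum is attained for $s=t$,
so $2k\gamma(t)-\gamma'(t)\in\partial\psi(\gamma(t))$. Take $\beta$ from
Lemma~\ref{domain} with $\Sigma=\Gamma$ and $q=0$. Put $A:=\partial(\psi+\beta)$ and
$f(y):=(2k+1)y$. Then $\dom A=\Omega\cup\Gamma$, and $\gamma$ solves \eqref{di} on
$[0,l]$. This solution moves at unit speed inside $\Gamma$. Yet every locally Lipschitz
function that satisfies \eqref{test} in $\Omega$, with $a=0$ and $W=0$, is nonincreasing
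along it.
\end{example}

\begin{thebibliography}{99}

\bibitem{AHN} S.~Adly, A.~Hantoute, and B.~T. Nguyen.
Invariant sets and Lyapunov pairs for differential inclusions with maximal monotone
operators. \emph{J. Math. Anal. Appl.}, 457:1017--1037, 2018.

\bibitem{AHN2} S.~Adly, A.~Hantoute, and B.~T. Nguyen.
Lyapunov stability of differential inclusions with Lipschitz Cusco perturbations of
maximal monotone operators. arXiv:1801.06366, 2018.

\bibitem{AHT12} S.~Adly, A.~Hantoute, and M.~Th\'era.
Nonsmooth Lyapunov pairs for infinite-dimensional first-order differential
inclusions. \emph{Nonlinear Anal.}, 75:985--1008, 2012.

\bibitem{AHT13} S.~Adly, A.~Hantoute, and M.~Th\'era.
Local nonsmooth Lyapunov pairs for first-order evolution differential inclusions.
arXiv:1305.3737, 2013.

\bibitem{Alb} G.~Alberti.
On the structure of singular sets of convex functions.
\emph{Calc. Var. Partial Differential Equations}, 2:17--27, 1994.

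\bibitem{Barbu} V.~Barbu.
A class of boundary problems for second order abstract differential equations.
\emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 19:295--319, 1972.

\bibitem{BY} J.~M. Borwein and L.~Yao.
Structure theory for maximally monotone operators with points of continuity.
arXiv:1203.1101, 2012.

\bibitem{Bothe} D.~Bothe.
Existence and qualitative theory for nonlinear accretive evolutions with
Carath\'eodory forcing. arXiv:2608.18338, 2026.

\bibitem{Bre72} H.~Br\'ezis.
\'Equations d'\'evolution du second ordre associ\'ees \`a des op\'erateurs monotones.
\emph{Israel J. Math.}, 12:51--60, 1972.

\bibitem{Bre} H.~Br\'ezis.
\emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces
de Hilbert}. North-Holland, Amsterdam, 1973.

\bibitem{CM} O.~C\^arj\u a and D.~Motreanu.
Characterization of Lyapunov pairs in the nonlinear case and applications.
\emph{Nonlinear Anal.}, 70:352--363, 2009.

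\bibitem{CLSW} F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski.
\emph{Nonsmooth Analysis and Control Theory}. Springer, New York, 1998.

\bibitem{DG} L.~Danzer and B.~Gr\"unbaum.
\"Uber zwei Probleme bez\"uglich konvexer K\"orper von P.~Erd\H os und von V.~L. Klee.
\emph{Math. Z.}, 79:95--99, 1962.

\bibitem{DST} M.~N. Dao, H.~Saoud, and M.~Th\'era.
Locating theorems of differential inclusions governed by maximally monotone
operators. arXiv:2210.08950, 2022.

\bibitem{DGTZ} M.~Della Rossa, R.~Goebel, A.~Tanwani, and L.~Zaccarian.
Piecewise structure of Lyapunov functions and densely checked decrease conditions for
hybrid systems. arXiv:2012.01097, 2020.

\bibitem{DL} E.~Durand-Cartagena and A.~Lemenant.
Self-contracted curves are gradient flows of convex functions.
arXiv:1802.07542, 2018.

\bibitem{KS} M.~Kocan and P.~Soravia.
Lyapunov functions for infinite-dimensional systems.
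\emph{J. Funct. Anal.}, 192:342--363, 2002.

\bibitem{Lac} M.~Laczkovich.
Differentiable restrictions of continuous functions.
\emph{Acta Math. Hungar.}, 44:355--360, 1984.

\bibitem{Pazy} A.~Pazy.
The Lyapunov method for semigroups of nonlinear contractions in Banach spaces.
\emph{J. Analyse Math.}, 40:239--262, 1981.

\bibitem{RocBook} R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, Princeton, 1970.

\bibitem{Roc} R.~T. Rockafellar.
On the virtual convexity of the domain and range of a nonlinear maximal monotone
operator. \emph{Math. Ann.}, 185:81--90, 1970.

\bibitem{VZ} L.~Vesel\'y and L.~Zaj\'\i\v cek.
On vector functions of bounded convexity. \emph{Math. Bohem.}, 133:321--335, 2008.

\bibitem{Zaj} L.~Zaj\'\i\v cek.
On the differentiation of convex functions in finite and infinite dimensional spaces.
\emph{Czechoslovak Math. J.}, 29:340--348, 1979.

\end{thebibliography}

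\end{document}
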